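# Variance-Stabilizing Metrics for Predictive Uncertainty Quantification in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Lugosi and Matabuena call a regression model homoscedastic when the distance from the response to its conditional Fréchet mean has the same law at every covariate value. That distance is chosen by the analyst. We ask whether a heteroscedastic model can be made exactly homoscedastic by choosing it well. When the noise law is determined by the center, we show that this is possible in any separable metric space, at any noise level and without changing the topology, under mild regularity conditions. For location–scale models, dependence through the center is also necessary. For slowly varying noise in Euclidean dimension at least two, we construct an exact variance-stabilizing transformation into a Hilbert space. Its prediction balls are convex and close to the Euclidean oracle balls, up to any prescribed confidence level. A finite-dimensional target does not suffice. In dimension one, convex balls can be impossible under arbitrarily weak heteroscedasticity. This reverses the classical picture, in which stabilization succeeds for scalars and generally fails for vectors.

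## 1 Introduction

### 1.1 Motivation and goal

The prediction regions of Lugosi and Matabuena (2025) use two distances on the response space. A distance $d_1$ defines the regression function, and a distance $d_2$ defines the balls drawn around it. Their theory then divides in two. Homoscedastic models need a single conformal radius. Heteroscedastic models need a local radius, which is estimated by nearest neighbors at a nonparametric rate.

The class to which a model belongs depends on $d_2$. This suggests a question: *when is heteroscedasticity only a consequence of the choice of metric?*

The classical way to remove heteroscedasticity is to transform the response. This has two limitations.

1. **Approximation.** Apart from special families, a transformation stabilizes the variance only to first order in the noise level.
2. **Dimension.** For vector responses, even a first-order covariance-stabilizing transformation need not exist (Holland, 1973).

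Our goal is to determine how far a change of metric overcomes both. The main difficulty is symmetry. Adding a point $y$ to the ball around $\theta$ also adds $\theta$ to the ball around $y$, so the balls cannot be calibrated one at a time.

### 1.2 Notation and problem definition

Let $(X,Y)\in\mathcal X\times\mathcal Y$, where $(\mathcal Y,d_1)$ is separable, and let $m(x)$ be the conditional Fréchet mean under $d_1$. A metric $d_2$ is *compatible* if it induces the topology of $d_1$. We write $\mathcal B(y,r)$ for its closed balls.

**Definition 1** (Lugosi and Matabuena, 2025). The model is *homoscedastic* if $\mathbb P(Y\in\mathcal B(m(x),r)\mid X=x)$ does not depend on $x$, for any $r\ge0$.

The oracle region $C^\alpha(x)$ is the smallest ball around $m(x)$ with conditional probability at least $1-\alpha$. The error of an estimator $\widetilde C^\alpha$ based on an i.i.d. sample $\mathcal D_n$ is
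$$
\varepsilon(\widetilde C^\alpha,x)=\mathbb P\big(Y\in\widetilde C^\alpha(x)\,\triangle\, C^\alpha(x)\mid X=x,\mathcal D_n\big).
$$

As in generalized linear models, we mostly assume that the law of $Y$ given $X=x$ is $P_{m(x)}$. Here $(P_\theta)_{\theta\in K}$ is a *noise family* indexed by a set $K\subset\mathcal Y$ of possible centers.

**Definition 2.** A compatible metric $d_2$ is *stabilizing*, with profile $\phi$, if
$$
P_\theta(\mathcal B(\theta,r))=\phi(r)\qquad\text{for all }\theta\in K,\ r\ge 0 .
$$

One such metric makes the model homoscedastic for every design and every regression function with values in $K$.

**Example 1.** If $Y=\theta\epsilon$ on $(0,\infty)$, then $d_2(y,y')=|\log y-\log y'|$ is stabilizing. This example relies on a group invariance, which we do not assume.

**Remark 1.** Compatibility excludes the discrete metric, which would work trivially for every atomless family. Symmetry has a statistical meaning: $\mathcal B(Y,r)$ is a confidence set for $\theta$ with fixed radius and exact level $\phi(r)$.

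### 1.3 Contributions

1. **General spaces.** Every noise family satisfying Assumption 1 has a stabilizing metric with a Lipschitz, strictly increasing profile (Theorem 1). A location–scale model can be made homoscedastic exactly when its scale is a function of its mean (Corollary 2).
2. **Vector responses.** For slowly varying families on $\mathbb R^q$, $q\ge2$, there is a map $T$ into a Hilbert space such that $\|T(Y)-T(\theta)\|$ is an exact pivot with convex balls (Theorem 3). The infinite-dimensional target and an upper limit on the confidence level are both unavoidable (Proposition 4).
3. **Scalar responses.** The convex construction fails for $q=1$ (Theorem 5).
4. **Conformal prediction.** With a stabilizing metric, the error of split conformal prediction is bounded by the error of the center plus a parametric term (Proposition 6).

### 1.4 General view of existing stabilization methods

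Scalar variance stabilization is treated by Curtiss (1943) and Bartlett (1947). Efron (1982) studies when a scalar family can be transformed to normality. Holland (1973) gave a differential condition for first-order stabilization in two dimensions and showed that the trinomial family violates it. Song (1982) extended the negative result to the multinomial. Geometrically, the inverse covariance is a Riemannian metric, and a classical transformation exists only if this metric is flat (see Kass and Vos, 1997). Its geodesic distance stabilizes nearly Gaussian noise, but again only to first order.

In conformal prediction, conditional validity is usually obtained by making the score pivotal separately at each covariate value. See Chernozhukov et al. (2021), Dewolf et al. (2023) and Laplante (2026), and, for random objects, Zhou and Müller (2025) and Qiu et al. (2026). These scores are in general not symmetric in the center and the response, so they are not distances. Meyer and Xu (2026) use a kernel score that adapts to the global residual distribution. We know of no earlier existence theorem for exactly stabilizing metrics in the absence of a special structure such as invariance.

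Our proofs borrow several ideas.

- Theorem 1 uses a symmetric form of the scaling of Sinkhorn (1964), whose relevance to heteroscedastic noise was noted by Landa et al. (2021). It also uses the elimination of randomization (Dvoretzky et al., 1951), which here must preserve symmetry, continuity and a continuum of constraints.
- The regions in Algorithm 1 have the form of optimizers in capacity-constrained transport (Korman et al., 2015), although we have no variational principle.
- The embedding is proved by a Gårding-type comparison with a process-convolution kernel (Higdon et al., 1999).

## 2 Mathematical models

### 2.1 General metric spaces

**Assumption 1.**

1. $K$ is compact, and $\theta\mapsto P_\theta$ is continuous in total variation.
2. The laws $P_\theta$ are mutually absolutely continuous, have no atoms, and charge every nonempty open set.

**Theorem 1.** *Under Assumption 1 there is a stabilizing metric $d_2\le1$. Its profile is strictly increasing and $4$-Lipschitz on $[0,1]$, with $\phi(0)=0$ and $\phi(1)=1$.*

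*Proof.* Appendix A. ∎

**Example 2.** On compact sets of centers, Assumption 1 covers $\mathcal N(\theta,\Sigma(\theta))$ for any continuous positive definite $\Sigma$. It also covers Dirichlet and nonsingular Wishart laws indexed by their means, and von Mises–Fisher laws whose concentration depends continuously on the mean direction.

**Corollary 2.** *Let $Y=m(X)+\sigma(X)\epsilon$ in $\mathbb R^q$, where $m$ and $\sigma>0$ are continuous on a compact set $\mathcal X$. Let $\epsilon$ be centered, square integrable and independent of $X$, with a continuous positive density. Some compatible metric makes the model homoscedastic if and only if $m(x)=m(x')$ implies $\sigma(x)=\sigma(x')$.*

*Proof.* Under this condition, compactness gives $\sigma=s\circ m$ with $s$ continuous on $K=m(\mathcal X)$. Assumption 1 follows from Scheffé's lemma.

Conversely, let $m(x)=m(x')=\theta$. The balls $\mathcal B(\theta,r)$ are neighborhoods that shrink to $\theta$ as $r\downarrow0$. The ratio of their conditional probabilities at $x$ and $x'$ therefore tends to $(\sigma(x')/\sigma(x))^q$. Under homoscedasticity this ratio is one. ∎

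**Remark 2.** Take $P_\theta=\lambda$ for all $\theta$. Theorem 1 shows that every atomless, fully supported probability on a compact metrizable space is uniformly distributed for some compatible metric. That is, balls of equal radius have equal mass (see Kirchheim and Preiss, 2002). This includes Lebesgue measure on $[0,1]$, endpoints included.

### 2.2 Vector responses

Theorem 1 does not control the shape of the balls, which may be highly disconnected. We now take $K=\mathcal Y=\mathbb R^q$ and look for convex balls.

Let $r_\alpha(\theta)$ be the Euclidean oracle radius, that is, the $(1-\alpha)$-quantile of $|Y-\theta|$ under $P_\theta$. Algorithm 1 gives each point a half-radius, which makes the resulting regions symmetric.

> **Algorithm 1** (Symmetric prediction regions at level $1-\alpha$)
>
> 1. Set $u_0=r_\alpha/2$.
> 2. Let $u_{n+1}(\theta)$ be the average of $u_n(\theta)$ and the $(1-\alpha)$-quantile of $|Y-\theta|-u_n(Y)$ under $P_\theta$.
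> 3. With $u=\lim_n u_n$, return $D^\alpha(\theta)=\{y:|y-\theta|\le u(\theta)+u(y)\}$.

**Assumption 2.** Fix $\alpha_0\in(0,1)$ and $R,B,\eta>0$, and put $N=8q+1$. Under $P_\theta$, the vector $Y-\theta$ has a density $f(\theta,\cdot)$, and:

1. $P_\theta(|Y-\theta|\le R)\ge1-\alpha_0$ for all $\theta$.
2. On $\mathbb R^q\times\{|z|\le2R\}$ we have $f\ge1/B$, $\|f\|_{C^N}\le B$ and $|\nabla_\theta f|\le\eta$.

**Theorem 3.** *Let $q\ge2$. There are $\eta_0,C>0$, depending only on $q,\alpha_0,R,B$, with the following property. Under Assumption 2 with $\eta\le\eta_0$, there is a map $T$ from $\mathbb R^q$ to a separable Hilbert space such that $d_2(y,y')=\|T(y)-T(y')\|$ satisfies:*

1. *$d_2$ is stabilizing.*
2. *$C^{-1}\min(|y-y'|,1)\le d_2(y,y')\le C\min(|y-y'|,1)$.*
3. *For every $\alpha\in(\alpha_0,1)$, Algorithm 1 converges geometrically. The set $D^\alpha(\theta)$ is the oracle $d_2$-ball, and its probability is exactly $1-\alpha$.*
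4. *This ball is strictly convex and lies between the Euclidean balls around $\theta$ of radii $(1\pm C\eta)r_\alpha(\theta)$.*

*Proof.* Appendix B. ∎

**Example 3.** Let $Y=\theta+\sigma S(\theta)\epsilon$, where $\epsilon$ has a smooth positive density and the matrices $S$, $S^{-1}$ and all their derivatives are bounded. After dividing by $\sigma$, Assumption 2 holds with $\eta=O(\sigma)$. Stabilization is therefore exact for all sufficiently small $\sigma>0$. No flatness is needed: $SS^\top$ may equal the trinomial covariance on an open set, where Holland's condition fails.

The profile in Theorem 3 rises continuously to $1-\alpha_0$ and jumps to one at the diameter. The number $\alpha_0$ may be arbitrarily small. The next result shows that it cannot be zero, and that the target of $T$ cannot be finite-dimensional.

**Proposition 4.**

1. *There are families satisfying Assumption 2, with arbitrarily small $\eta$ and the other constants fixed, for which no $C^\infty$ embedding $T:\mathbb R^q\to\mathbb R^D$, $D<\infty$, gives a stabilizing metric.*
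2. *Let $P_\theta=\mathcal N(\theta,\sigma(\theta)^2I)$ with $\sigma>0$ continuous, $\mathbb Z^q$-periodic and nonconstant. For all sufficiently small $\alpha$, there is no metric and radius $r$ for which every $\mathcal B(\theta,r)$ is convex with $P_\theta$-probability $1-\alpha$.*

*Proof.* Appendix C. ∎

### 2.3 Scalar responses

In both constructions, an error at one center is passed on to its neighbors. It can be cancelled because the boundary relation of the balls contains triangles. When the balls are intervals, that relation is a union of paths, and errors can accumulate.

Call a compatible metric on $\mathbb R$ an *interval metric at level $1-\alpha$* if, for some $r$, every $\mathcal B(\theta,r)$ is an interval with $P_\theta$-probability $1-\alpha$.

**Theorem 5.** *Consider $Y=\theta+(1+\eta s(\theta))\epsilon$, $\theta\in\mathbb R$.*

1. *For each level $1-\alpha<1/2$ there are a smooth periodic $s$ and a smooth positive symmetric noise density such that, for all small $\eta>0$, no interval metric exists at that level.*
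2. *Let $\alpha\in(0,1)$, $\epsilon\sim\mathcal N(0,1)$, $z=\Phi^{-1}(1-\alpha/2)$ and $s(\theta)=\cos(\pi\theta/z)$. There is $c>0$ such that, for all small $\eta>0$, no interval metric at level $1-\alpha$ has all its endpoints within $c\sqrt\eta$ of $\theta\pm r_\alpha(\theta)$.*

*Proof.* Appendix D. ∎

Both families satisfy Assumption 2 with a gradient bound of order $\eta$. Theorem 3 is thus false for $q=1$, at every confidence level.

### 2.4 Statistical consistency

The homoscedastic procedure of Lugosi and Matabuena fits $\widetilde m$ on a sample $\mathcal D_{\rm train}$ and returns $\widetilde C^\alpha(x)=\mathcal B(\widetilde m(x),\widetilde q)$. The radius $\widetilde q$ is the empirical quantile of $n_2$ held-out scores $d_2(Y_i,\widetilde m(X_i))$, at level $\min\{1,(1-\alpha)(1+1/n_2)\}$.

**Proposition 6.** *Let $Y$ given $X=x$ have law $P_{m(x)}$. Take $d_2$ from Theorem 1 with $\alpha\in(0,1)$, or from Theorem 3 with $\alpha\in(\alpha_0,1)$. Then*
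$$
\mathbb E\big[\varepsilon(\widetilde C^\alpha,X)\mid\mathcal D_{\rm train}\big]\le C\Big(\mathbb E\big[d_2(\widetilde m(X),m(X))\mid\mathcal D_{\rm train}\big]+n_2^{-1/2}\Big),
$$
*where $C$ depends only on $\phi$ and $\alpha$.*

*Proof.* Appendix E. ∎

**Remark 3.** This is a version of the homoscedastic bound of Lugosi and Matabuena, now valid for models that are heteroscedastic under $d_1$. It also bounds the mean absolute error of the conditional coverage. Under Theorem 3, the first term is at most a constant times the Euclidean error of $\widetilde m$.

## 3 Discussion

Once $d_2$ is allowed to vary, metric homoscedasticity covers a large class of mean–variance relationships. The geometric cost depends on the dimension of the response. Slowly varying vector noise can be stabilized exactly by a kernel distance with convex balls, whereas scalar noise may require disconnected balls.

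The metrics are constructed from the noise family, which we treat as given. We have not studied its estimation or carried out numerical experiments. We also do not know when a single metric can both define the Fréchet mean and stabilize the noise.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Embed $\mathcal Y$ homeomorphically as a dense subset of a compact metric space $Z$, and regard each $P_\theta$ as a law on $Z$. Fix one of them, $\lambda$. The densities form a continuous map $K\to L^1(\lambda)$.

By Dugundji (1951), a continuous map from a closed subset of a metric space to a normed space extends continuously, with values in the convex hull of its image. We may therefore assume $K=\mathcal Y=Z$, since a stabilizing metric on $Z$ restricts to one on $\mathcal Y$. Note that $Z$ has no isolated points.

For Borel sets $E_n\subset Z$,
$$
\min_xP_x(E_n)\to0\quad\Longrightarrow\quad\max_xP_x(E_n)\to0. \tag{A1}
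$$
Indeed, along any subsequence on which the minimizers converge to some $x$, we have $P_x(E_n)\to0$. Absolute continuity gives the same at every point, and the functions $x\mapsto P_x(E_n)$ are equicontinuous.

All subsets of $Z^2$ below are symmetric, $\Delta$ is the diagonal, and norms are supremum norms. Let $\mathcal S$ be the space of continuous symmetric functions on $Z^2$. Put
$$
Lw(x)=\int w(x,y)P_x(dy),\qquad LE=L\mathbf 1_E,\qquad |E|=\sup_x\lambda\{y:(x,y)\in E\}.
$$
By (A1), $\|LE\|\to0$ as $|E|\to0$. If $E$ is closed, its closed $\delta$-neighborhoods satisfy $|E^\delta|\downarrow|E|$, by compactness and the reverse Fatou lemma.

Call an open set $W\subset Z^2$ *triangular* if for every $x$ there are $y,z$ with $(x,y),(y,z),(z,x)\in W$.

**Lemma A1.** *Let $W$ be triangular.*

*(a) For each $\nu>0$ there is a triangular $V$ with $\overline V\subset W$ and $|\overline V|<\nu$ such that $W\setminus\overline V$ is triangular.*

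*(b) Each $e\in C(Z)$ equals $Lw$ for some $w\in\mathcal S$ that vanishes off $W$ and satisfies $\|w\|\le C_W\|e\|$.*

*Proof.* (a) Cover $Z$ by finitely many closed sets $U_i$ with $\lambda(U_i)<\nu$, such that every $x\in U_i$ forms a triangle in $W$ with two fixed points $y_i,z_i$. After a small perturbation, these fixed points are all distinct.

The edges of these triangles form a compact set $E\subset W$. Each section of $E$ consists of a finite set and at most one $U_i$, so $|E|<\nu$. Let $V$ be a small open neighborhood of $E$.

The $\lambda\otimes\lambda$-measure of the pairs that complete $x$ to a triangle in $W$ is positive and lower semicontinuous in $x$. It is therefore at least some $c>0$. Deleting $\overline V$ removes at most $3|\overline V|$ of this measure, and we may assume $\nu<c/3$.

(b) Choose $a\in\mathcal S$ with $a\ge0$ and $\{a>0\}=W$. For $g\in C(Z)$, let $w(x,y)=a(x,y)(g(x)+g(y))$. Then $Lw=(La)(g+Ag)$, where $La>0$ and
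$$
Ag(x)=\frac1{La(x)}\int a(x,y)g(y)P_x(dy).
$$
The Markov operator $A$ is compact on $C(Z)$ by the Arzelà–Ascoli theorem.

Suppose that $g+Ag=0$ and $|g(x)|=\|g\|$. Since $P_x$ has full support, $g(y)=-g(x)$ whenever $(x,y)\in W$. Going around a triangle gives $g(x)=-g(x)$, so $g=0$. By the Fredholm alternative, $I+A$ has a bounded inverse. ∎

Call $b\in\mathcal S$ a *soft relation of level $t$* if $0\le b\le1$, $Lb\equiv t$, and $W(b)=\{0<b<1\}$ is triangular. Lemma A1(b) gives the following.

**Correction principle.** Let $V$ be triangular and let $b_0:\overline V\to(0,1)$ be continuous. There is $\delta>0$ such that any $b\in\mathcal S$ with $0\le b\le1$, $b=b_0$ on $V$ and $\|Lb-t\|\le\delta$ can be made into a soft relation of level $t$ by a change on $V$ alone.

**Lemma A2.** *If $a\in\mathcal S$ is nonnegative and positive on $\Delta$, there is a positive $g\in C(Z)$ with $g(x)\int a(x,y)g(y)P_x(dy)\equiv1$.*

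*Proof.* Write $Hg$ for the integral, so that $c\le H1\le C$. For $\beta\in[1/2,1)$, the map $g\mapsto(Hg)^{-\beta}$ is a contraction for the distance $\|\log g-\log g'\|$. Let $g_\beta$ be its fixed point and $M=\max g_\beta$. Suppose that $M\to\infty$ along a sequence of values of $\beta$.

Cover $Z$ by finitely many open sets $U$ with $a\ge c$ on $U\times U$. If $x\in E=U\cap\{g_\beta\ge\sqrt M\}$, then
$$
c\sqrt M\,P_x(E)\le Hg_\beta(x)=g_\beta(x)^{-1/\beta}\le1.
$$
By (A1), $\max_xP_x(g_\beta\ge\sqrt M)\to0$. Hence $Hg_\beta\le\nu M$ with $\nu\to0$. Using the fixed-point equation twice gives $g_\beta\ge(\nu M)^{-\beta}$ and then $M\le C(\nu M)^{\beta^2}\le C\nu^{1/4}M$. This is a contradiction.

So the $g_\beta$ are uniformly bounded. The equation shows that they are also bounded away from zero and equicontinuous. Take a subsequential limit as $\beta\uparrow1$. ∎

### A.2 From soft relations to sets

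**Lemma A3.** *For a soft relation $b$ of level $t$, there are an open set $O$ and a closed set $F$ such that*
$$
\{b=1\}\subset O\subset F\subset\{b>0\},\qquad LO=LF\equiv t,
$$
*and both $O\cap W(b)$ and $W(b)\setminus F$ are triangular.*

*Proof.* There are continuous $h_n:Z\to[0,1]$ such that the law of $(y,h_n(y))$ under $\lambda$ converges weakly to $\lambda\otimes\mathrm{Unif}[0,1]$. To obtain them, partition $Z$ into sets of diameter at most $1/n$. Split each set into $n$ parts of equal mass, assign the values $1/n,\dots,1$, and apply Lusin's theorem.

If $\Gamma(x,y,\omega)$ is continuous and $1$-periodic in $\omega$, then
$$
\int\Gamma\big(x,y,h_n(x)+h_n(y)\big)P_\theta(dy)\longrightarrow\int\!\!\int_0^1\Gamma(x,y,\omega)\,d\omega\,P_\theta(dy) \tag{A2}
$$
uniformly in $x$ and $\theta$. To see this, replace $h_n(x)$ by a free variable $\omega'$. Pointwise convergence follows by approximating the density of $P_\theta$ in $L^1(\lambda)$ by continuous functions. The integrals are equicontinuous in $(x,\theta,\omega')$, so the convergence is uniform.

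Fix $\nu>0$. Choose $V$ by Lemma A1(a) for $W=W(b)$, and choose $\delta$ by the correction principle with $b_0=b$. Two more applications of Lemma A1(a) give triangular sets $V_0,V_1$ whose closures are disjoint, lie in $W\setminus\overline V$, and have arbitrarily small $|\cdot|$.

Modify $b$ near these closures, inside $W\setminus\overline V$, to obtain $b_1\in\mathcal S$ with values in $[0,1]$ such that $b_1=i$ on $V_i$ and $\|Lb_1-t\|\le\delta/2$. Choose a cutoff $\zeta\in\mathcal S$, $0\le\zeta\le1$, equal to one on $V$. We take its support in $W\setminus(\overline V_0\cup\overline V_1)$, with $|\operatorname{supp}\zeta|<\nu$.

Let $\Lambda(\omega)=2\operatorname{dist}(\omega,\mathbb Z)$. Let $\chi(s,\omega)$ be the truncation to $[0,1]$ of $(s-\Lambda(\omega))/\gamma+3s-1$, where $\gamma>0$. This function is zero for $s$ near $0$ and one for $s$ near $1$. It equals $\mathbf 1\{\Lambda(\omega)\le s\}$ when $|s-\Lambda(\omega)|\ge2\gamma$. Put
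$$
b_2=\zeta b_1+(1-\zeta)\,\chi\big(b_1,h_n(x)+h_n(y)\big)\in\mathcal S.
$$
By (A2), $\limsup_n\|Lb_2-Lb_1\|\le2\gamma$. Applying (A2) to a continuous majorant of $\mathbf 1\{|b_1-\Lambda|\le2\gamma\}$ gives $\limsup_n|W(b_2)|\le\nu+6\gamma$.

Take $\gamma$ small and $n$ large, and correct $b_2$ on $V$. The result is a soft relation $b'$ of level $t$ with $|W(b')|\le2\nu$. For $i=0,1$, it equals $i$ on $V_i$ and on a neighborhood of $\{b=i\}$.

Iterate this step with $\nu\to0$, obtaining $b^{(1)},b^{(2)},\dots$. The set $O=\bigcup_k\{b^{(k)}=1\}$ is open and $F=\bigcap_k\{b^{(k)}>0\}$ is closed. Their indicators agree with $b^{(k)}$ off $W(b^{(k)})$, so $LO=LF\equiv t$. The sets from the first step satisfy $V_1\subset O\cap W(b)$ and $V_0\subset W(b)\setminus F$. ∎

### A.3 The metric

We construct open sets $O_t$ and closed sets $F_t$ with $LO_t=LF_t\equiv t$, for a dense set of levels $t$. For $s<t$ they will satisfy $\Delta\subset O_s\subset F_s\subset O_t$, with $O_t\setminus F_s$ triangular. Start with $t_0=1$ and $O_1=F_1=Z^2$.

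*Small levels.* Given $t_k$, choose a nonnegative $a\in\mathcal S$ that is positive on $\Delta$ and vanishes outside $O_{t_k}\cap\Delta^{1/(k+1)}$. Take $g$ from Lemma A2. Choose $0<t_{k+1}\le t_k/2$ so small that
$$
b_0(x,y)=t_{k+1}a(x,y)g(x)g(y)<1.
$$
Then $Lb_0\equiv t_{k+1}$. The set $\{a>0\}\setminus\Delta$ is triangular, so it contains the closure of a triangular set $V$.

For large $j$, the correction principle applies to $\max\{b_0,1-j\operatorname{dist}(\cdot,\Delta)\}$. It gives a soft relation of level $t_{k+1}$ that equals one on $\Delta$ and vanishes off $\{a>0\}$. Lemma A3 then gives $O_{t_{k+1}}$ and $F_{t_{k+1}}$. By construction, $\bigcap_kF_{t_k}=\Delta$.

*Bisection.* Let $s<t$ be consecutive levels already constructed. Fix a triangular $V$ with closure in $O_t\setminus F_s$. For large $j$, the function
$$
b=\tfrac12\big(1-j\operatorname{dist}(\cdot,F_s)\big)_++\tfrac12\min\{1,j\operatorname{dist}(\cdot,O_t^c)\}
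$$
equals $1$ on $F_s$, $1/2$ on $V$ and $0$ off $O_t$. Dini's theorem, applied to each term, shows that $Lb\to(s+t)/2$ uniformly. The correction principle and Lemma A3 insert the level $(s+t)/2$, and both new gaps are triangular. Repeat indefinitely.

Now let $\rho(x,y)=\inf\{t:(x,y)\in O_t\}$. The sets $\{\rho<t\}=\bigcup_{s<t}O_s$ are open. For $t<1$, the sets $\{\rho\le t\}=\bigcap_{s>t}F_s$ are closed. Thus $\rho$ is continuous and symmetric, and it vanishes exactly on $\Delta$. Moreover, $\rho(x,Y)$ is uniform on $[0,1]$ under each $P_x$.

It remains to obtain the triangle inequality. By compactness,
$$
\omega(s)=\sup\{|\rho(x,z)-\rho(x,y)|:\rho(y,z)\le s\}\to0\qquad(s\downarrow0).
$$
Choose $s_0=1$ and $0<s_{k+1}\le s_k/4$ with $s_{k+1}+\omega(s_{k+1})\le s_k$. Let $\psi$ interpolate the values $\psi(s_k)=2^{-k/2}$ linearly, with $\psi(0)=0$ and $\psi=1$ on $[1,\infty)$.

Then $\psi$ is concave and $\psi(s+\omega(s))\le2\psi(s)$. Indeed, for $s\in(s_{k+1},s_k]$ with $k\ge1$, the left side is at most $\psi(s_{k-1})=2\psi(s_{k+1})$. For $k=0$, the right side exceeds one.

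If $t=\rho(x,y)\ge s=\rho(y,z)$, concavity gives
$$
\psi(\rho(x,z))-\psi(t)\le\psi(t+\omega(s))-\psi(t)\le\psi(s+\omega(s))-\psi(s)\le\psi(s).
$$
So $d_2=\psi\circ\rho$ is a continuous metric on a compact space, and hence compatible. Its profile is $\psi^{-1}$, whose slope is at most $(1-2^{-1/2})^{-1}<4$. ∎

## Appendix B. Proof of Theorem 3

Constants depend only on $q,\alpha_0,R,B$. We index levels by $\tau=(1-\alpha)^{1/q}$ and put $\tau_0=(1-\alpha_0)^{1/q}$. Functions of $(x,\tau)$ are defined on $\mathbb R^q\times[-\tau_0,\tau_0]$. The symbol $\nabla$ denotes the gradient in $x$, and $\|\cdot\|$ the supremum norm.

### B.1 The quantile map

For $e$ on the unit sphere $\mathbb S$, put
$$
\Psi(x,\tau,\ell,e)=\int_0^\ell f(x,\tau se)s^{q-1}ds .
$$
For $\tau>0$, the set $\{x+\tau se:0\le s\le\ell(e)\}$ has $P_x$-probability $\tau^q\int_{\mathbb S}\Psi(x,\tau,\ell(e),e)\,de$.

Let $\ell_0(x,\tau)$ be the constant radius for which this integral is one. It is even in $\tau$, and $\tau\ell_0=r_\alpha(x)\le R$ for $\tau>0$. Assumption 2 and implicit differentiation give
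$$
\ell_0\ge c,\qquad\|\ell_0\|_{C^N}\le C,\qquad\|\nabla\ell_0\|\le C\eta,\qquad\partial_\tau(\tau\ell_0)\ge c. \tag{B1}
$$

Call $v$ *admissible* if it is bounded, $C^1$, even in $\tau$, and $\|\nabla v\|\le\kappa$. The small constant $\kappa$ is fixed in Lemma B1, and we take $\eta\le\kappa$. Define $t=Qv(x,\tau)$ and $\ell=\ell(x,\tau,e)$ by
$$
\ell=t+v(y,\tau),\qquad y=x+\tau\ell e,\qquad\int_{\mathbb S}\Psi(x,\tau,\ell,e)\,de=1. \tag{B2}
$$

For given $t$, the first two equations determine $\ell$, with $1/2\le\partial_t\ell\le2$. They give $\ell=\ell_0$ at $t_e=\ell_0-v(x+\tau\ell_0e,\tau)$. Hence the third equation has a unique solution between $\min_et_e$ and $\max_et_e$, and
$$
|\ell-\ell_0|+|Qv+v-\ell_0|\le C\|\nabla v\|. \tag{B3}
$$
In particular $\ell\ge c$ and $|\tau|\ell<2R$. The function $Qv$ is even in $\tau$. By the implicit function theorem, it has bounded derivatives up to order $N$ whenever $v$ does.

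For $\tau>0$, the number $\tau Qv(x,\tau)$ is the $\tau^q$-quantile of $|Y-x|-\tau v(Y,\tau)$ under $P_x$. Algorithm 1 is therefore $u_n=\tau v_n$, where
$$
v_0=\ell_0/2,\qquad v_{n+1}=\tfrac12(v_n+Qv_n).
$$

Define a Markov operator by
$$
A_vw(x,\tau)=\frac{\int w(y,\tau)J\,de}{\int J\,de},\qquad J=\frac{f(x,\tau\ell e)\,\ell^{q-1}}{1-\tau e\cdot\nabla v(y,\tau)}\in[c,C].
$$
Differentiating (B2) with respect to $v$ and to $x$ gives
$$
\frac{d}{ds}Q(v+sw)\Big|_{s=0}=-A_vw,\qquad\nabla Qv=-A_v\nabla v+O(\eta). \tag{B4}
$$
It also shows that the first derivatives of $\ell$ in $x$ and $e$ are $O(\eta+\|\nabla v\|)$.

### B.2 Contraction and regularity

The following lemma is the step that fails in dimension one.

**Lemma B1.** *If $q\ge2$ and $\kappa$ is small, there is $\delta>0$ such that*
$$
\big\|\tfrac18(I-A_1)(I-A_2)(I-A_3)\big\|\le1-\delta
$$
*whenever each $A_i$ is an average of operators $A_v$ with $v$ admissible.*

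*Proof.* By multilinearity we may take each $A_i$ to be a single $A_v$. Fix $(x,\tau)$. For $\tau=0$, each $A_i$ acts as the identity and the product vanishes.

For $\tau\ne0$, the measure $A_1\cdots A_j(x,\cdot)$ is the law of the endpoint $y_j$ of a walk with $j\le3$ steps. The directions $e_1,\dots,e_j$ have joint density at least $c$. By (B1), (B3) and the bounds on the derivatives of $\ell$,
$$
\frac{y_j-x}{\tau\ell_0(x,\tau)}=e_1+\dots+e_j+O(\kappa)\qquad\text{in }C^1(\mathbb S^j).
$$

The sum map is a submersion wherever the $e_i$ are not all parallel. Choose unit vectors $a,b$ with $a\cdot b=-1/2$, so that $z=a+b$ is also a unit vector. The sum maps take the value $z$ at the regular points $(a,b)$ and $(a,-a,z)$.

Complete each map to a local diffeomorphism by adding coordinates. The inverse function theorem and Fubini's theorem show that every sufficiently small $C^1$ perturbation pushes surface measure to a measure that dominates $c\cdot\mathrm{Leb}$ on a fixed neighborhood of $z$.

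The two-step and three-step laws thus share mass at least $c$, so $\|A_1A_2-A_1A_2A_3\|\le2-2c$. The other six terms of the expanded product have norm one. ∎

Each factor $\frac12(I-A_n)$ has norm at most one. It follows that
$$
w_{n+1}=\tfrac12(I-A_n)w_n+E_n\quad\Longrightarrow\quad\|w_n\|\le(1-\delta)^{\lfloor n/3\rfloor}\|w_0\|+\frac3\delta\max_{k<n}\|E_k\|. \tag{B5}
$$

Apply (B5) to $\nabla v_n$, using (B4). By induction, $\|\nabla v_n\|\le C\eta$, and every $v_n$ is admissible if $\eta$ is small.

Next apply (B5) to $v_{n+1}-v_n$. Here $E_n=0$, and $A_n$ is the average of $A_v$ along the segment between consecutive iterates. So $v_n$ converges geometrically to a limit $v$.

We now bound the higher derivatives. Say that a partial derivative $D$ has type $(j,i)$ if its total order is $j$ and it contains $i$ derivatives in $\tau$. Let $\|v\|_{j,i}$ be the largest norm of such a derivative. Order the types lexicographically, for $1\le j\le N$.

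Suppose that all derivatives of earlier types, of $v_n$ and of its radius $\ell$, are bounded uniformly in $n$. Since $\partial y/\partial x=I+O(\eta)$, the chain rule applied to (B2) gives
$$
(1-\tau e\cdot\nabla v_n)D\ell=DQv_n+(Dv_n)(y,\tau)+O(1+\eta\|v_n\|_{j,i}),\qquad\int\partial_\ell\Psi\,D\ell\,de=O(1).
$$
The $O(1)$ terms involve only earlier types and derivatives of $f$. Eliminating $D\ell$ yields
$$
DQv_n=-A_{v_n}Dv_n+O(1+\eta\|v_n\|_{j,i}).
$$
By (B5), the finite number $M_n=\max_{k\le n}\|v_k\|_{j,i}$ satisfies $M_n\le C+C\eta M_n$. It is therefore bounded for small $\eta$, and so is $D\ell$. This completes the induction.

Hence $\|v\|_{C^{8q}}\le C$, $\|\nabla v\|\le C\eta$ and $Qv=v$. By (B3), $\|v-v_0\|\le C\eta$. Interpolation between these bounds gives
$$
\|\nabla^2v\|+\|\partial_\tau(v-v_0)\|\le C\sqrt\eta. \tag{B6}
$$

### B.3 The balls

Let $u=\tau v$. By (B1) and (B6), $v\ge c$ and $\partial_\tau u\ge c$. Define $\rho(x,y)$ as the solution $\tau\in[0,\tau_0]$ of
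$$
|x-y|=u(x,\tau)+u(y,\tau),
$$
and set $\rho=\tau_0$ if there is no solution. Then $\rho$ is continuous, symmetric and comparable to $\min(|x-y|,1)$.

For $0<\tau<\tau_0$, the identity $Qv=v$ gives
$$
\{y:\rho(x,y)\le\tau\}=D^\alpha(x)=\{x+\tau se:0\le s\le\ell(x,\tau,e)\},\qquad P_x(D^\alpha(x))=\tau^q. \tag{B7}
$$
The comparison with Euclidean balls follows from (B3).

The set $D^\alpha(x)$ is also the region where $|y-x|^2-(u(x,\tau)+u(y,\tau))^2\le0$. By (B6), the Hessian of this function of $y$ is $2I+O(\sqrt\eta)$. The set is therefore strictly convex.

We also need smoothness across the diagonal. Since $v$ is even in $\tau$, the function $\widetilde v(x,s)=v(x,\sqrt s)$ has bounded derivatives up to order $4q$. This follows by iterating the identity $\partial_\tau v/\tau=\int_0^1\partial_\tau^2v(x,t\tau)\,dt$.

On $\{\rho<\tau_0\}$, the number $s=\rho^2$ solves $|x-y|^2=s(\widetilde v(x,s)+\widetilde v(y,s))^2$. The $s$-derivative of the right side is
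$$
\big(v(x,\tau)+v(y,\tau)\big)\big(\partial_\tau u(x,\tau)+\partial_\tau u(y,\tau)\big)\ge c.
$$
By the implicit function theorem, on this set
$$
\rho(x,y)=a(x,y)|x-y|,\qquad a=\frac1{\widetilde v(x,\rho^2)+\widetilde v(y,\rho^2)}\ge c,\qquad\|a\|_{C^{4q}}\le C. \tag{B8}
$$

### B.4 The Hilbert space embedding

We find a strictly decreasing function $\Theta$ such that $\Theta(\rho)$ is a positive definite kernel.

Let $b\ge0$ be a smooth radial function on $\mathbb R^q$, strictly decreasing in the radius on $[0,1/2]$ and zero beyond. Write $(b*b)(z)=\chi(|z|)$. Then $\chi'<0$ on $(0,1)$, $\chi=0$ on $[1,\infty)$, $\chi'(0)=0$ and $\chi''(0)<0$.

For $0<t<\tau_0$, and with $a_z=a(z,z)$, put
$$
k_t(x,y)=\chi\Big(\frac{\rho(x,y)}t\Big),\qquad k_t^0(x,y)=\int b\Big(\frac{a_z(x-z)}t\Big)\,b\Big(\frac{a_z(y-z)}t\Big)\Big(\frac{a_z}t\Big)^qdz .
$$
The kernel $k_t^0$ is positive definite. Both kernels vanish when $|x-y|>Ct$.

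Use the variables $x=x_0+t\xi$ and $y=x_0+t\xi'$. For small $t$, (B8) shows that both kernels equal $\chi(a_{x_0}|\xi-\xi'|)+O(t)$ in $C^{4q}$ on bounded sets. For $t\ge c$, both have bounded derivatives up to order $4q$. Hence $E_t=k_t-k_t^0$ satisfies $|\partial^\beta E_t|\le Ct^{1-|\beta|}$ for $|\beta|\le4q$.

For a real test function $\mu$, write $k[\mu]=\iint k(x,y)\mu(x)\mu(y)\,dx\,dy$. Write $\mu=(1-t^2\Delta)^qg$, where $\Delta$ is now the Laplacian, and integrate by parts in both variables. The resulting kernel is $O(t)$ and is supported on $|x-y|\le Ct$. Schur's test gives
$$
|E_t[\mu]|\le Ct^{q+1}\|g\|_2^2\le Ct^{q+1}\int|\widehat\mu(\xi)|^2(1+t|\xi|)^{-4q}d\xi. \tag{B9}
$$

For $t_0<\tau_0$, let $\mathcal I=\int|\widehat\mu(\xi)|^2\min(t_0,|\xi|^{-1})^{q+3}d\xi$. Substitute $s=t/a_z$, apply Plancherel's theorem, and use $\widehat b\ge c$ on the unit ball. This gives
$$
\int_0^{t_0}k^0_t[\mu]\,t^2dt\ge c\int|\widehat\mu(\xi)|^2\int_0^{ct_0}s^{q+2}|\widehat b(s\xi)|^2ds\,d\xi\ge c_1\mathcal I .
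$$
Since $4q>q+3$, (B9) gives
$$
\int_0^{t_0}|E_t[\mu]|\,t^2dt\le C_1t_0\,\mathcal I,\qquad\int_{t_0}^{\tau_0}|E_t[\mu]|\,t^2dt\le C(t_0)\,\mathcal I .
$$
The constants $c_1$ and $C_1$ do not depend on $t_0$.

Choose $t_0\le c_1/(2C_1)$. Let $w=1$ on $(0,t_0]$ and $w=c_1/(2C(t_0))$ on $(t_0,\tau_0)$, and define
$$
\Theta(s)=\int_0^{\tau_0}\chi(s/t)\,w(t)\,t^2dt .
$$
The three bounds show that $\Theta(\rho)[\mu]\ge0$ for every $\mu$. The continuous kernel $\Theta(\rho)$ is thus positive definite. Its feature map $T$ takes values in a separable Hilbert space and satisfies
$$
\|T(x)-T(y)\|=\psi(\rho(x,y)),\qquad\psi=\sqrt{2\Theta(0)-2\Theta}.
$$

The function $\Theta$ is $C^2$, with $\Theta'<0$ on $(0,\tau_0)$, $\Theta'(0)=0$ and $\Theta''(0)<0$. So $\psi$ is $C^1$ with positive derivative on $[0,\tau_0)$, and $\psi(s)$ is comparable to $s$. This proves claim 2.

By (B7), the metric is stabilizing. Its profile is $\phi(r)=\psi^{-1}(r)^q$ for $r<\psi(\tau_0)$, and one otherwise. Claims 3 and 4 were proved in B.2 and B.3. ∎

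## Appendix C. Proof of Proposition 4

*Part 1.* Add to the standard Gaussian density a perturbation that is radial in $z$ and, near $(\theta,z)=(0,0)$, equals
$$
\sum_{\beta\ne0,\ j\ge0}c_{\beta j}\,\theta^\beta|z|^{2j}.
$$
Cut it off smoothly and restore the total mass away from $z=0$. Draw the $c_{\beta j}$ independently and uniformly from intervals so short that the series converges smoothly, with $C^N$ norm as small as desired.

Let $T:\mathbb R^q\to\mathbb R^D$ be a smooth embedding. For small $\theta$ and $r>0$,
$$
r^{-q}P_\theta\big(|T(Y)-T(\theta)|\le r\big)=\int_{\mathbb S}\Psi(\theta,r,\ell,e)\,de,\qquad\text{where}\quad\ell\,\Big|\int_0^1T'(\theta+tr\ell e)e\,dt\Big|=1 .
$$
The right side is smooth through $r=0$. If $T$ is stabilizing, its Taylor coefficient of $\theta^\beta r^{2j}$ vanishes for every $\beta\ne0$.

That coefficient is an affine function of the $c_{\beta'j'}$ with $\beta'\le\beta$ and $j'\le j$. The multiplier of $c_{\beta j}$ is $\int\ell(0,0,e)^{q+2j}de/(q+2j)>0$. For $|\beta|+2j\le k$, all coefficients of this triangular system depend smoothly on the $(k+1)$-jet of $T$ at the origin.

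The vector $(c_{\beta j})_{|\beta|+2j\le k}$ is therefore a smooth function of that jet. The vector has dimension of order $k^{q+1}$, while the jet has dimension $O(Dk^q)$. For large $k$, the vector must lie in a null set that does not depend on $T$. Taking the union over $D$, almost surely no stabilizing $T$ exists.

*Part 2.* Let $\bar\sigma=\max\sigma$, attained on a translate $\Lambda$ of $\mathbb Z^q$, and let $z=\Phi^{-1}(1-\alpha)$. Suppose that the balls exist, and let $y\in\Lambda$.

A convex set that misses a point at distance less than $z\bar\sigma$ from $y$ misses a half-space of $P_y$-probability greater than $\alpha$. So $\mathcal B(y,r)$ contains all such points.

By symmetry, every $\mathcal B(\theta,r)$ contains the points of $\Lambda$ at distance less than $z\bar\sigma$ from $\theta$. By convexity, it contains the open Euclidean ball of radius $z\bar\sigma-\sqrt q$ around $\theta$. If $\sigma(\theta)<\bar\sigma$, its complement has probability $o(\alpha)$ as $\alpha\to0$. This is a contradiction. ∎

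## Appendix D. Proof of Theorem 5

For part 1, choose a noise density equal to $1-\alpha$ on $[-1,1]$. Choose $s$ odd, $1$-periodic and positive on $(0,1/2)$, with $|s|\le1$ and $s(x)=x$ on $[-1/4,1/4]$. Take $\eta<1/\max(2,\|s'\|)$. An interval containing $\theta$ then has probability $1-\alpha$ exactly when its length is $1+\eta s(\theta)$.

In either part, suppose that a metric of the excluded kind exists. Write its balls as $[g(x),h(x)]$, with $g(x)<x<h(x)$.

The relation $\{d_2\le r\}$ is closed, so $h$ is upper semicontinuous and $g$ is lower semicontinuous. The probability constraint makes each endpoint a continuous function of $x$ and the other endpoint, increasing in the latter. Hence both are continuous.

By symmetry, $y\le h(x)$ if and only if $g(y)\le x$. Together with continuity, this shows that $h$ is an increasing homeomorphism with inverse $g$. We study the increasing orbits $x_{n+1}=h(x_n)$.

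*Part 1.* Every orbit satisfies
$$
x_{n+1}=x_{n-1}+1+\eta s(x_n). \tag{D1}
$$
For an integer $k$, let $\beta=\beta_k>0$ be the unique solution of $h(k-\beta)=k+\beta$. Since $h(k+\beta)>k+\beta$, (D1) gives $2\beta<1+\eta s(\beta)$. This forces $\beta<1/2$.

Put $\beta'=\beta-\eta s(\beta)\in(0,\beta)$. Two steps of (D1) give $h(k+1-\beta')=k+1+\beta-\eta s(\beta')$. As $h$ is increasing,
$$
\beta_{k+1}\le\beta_k-\eta\min\{s(\beta),s(\beta')\}.
$$
Hence $\beta_k\downarrow0$. After an integer translation we may assume $\beta_0<1/16$.

Let $\mu\in(1,2)$ solve $\mu-1/\mu=\eta$. For $\nu\ge0$, let $x_0$ solve $h(x_0)+x_0/\mu=-\nu$. When $\nu=0$, monotonicity gives $x_0<-\beta_0$, and so $|x_0|=\mu h(x_0)<\mu\beta_0<1/8$.

The sequence $y_n=x_n-\lfloor n/2\rfloor$ satisfies $y_{n+1}=y_{n-1}+\eta s(y_n)$. As long as its earlier terms lie in $[-1/4,1/4]$,
$$
y_n=A(-\mu)^{-n}-E\mu^n,\qquad E=\frac{\nu}{\mu+1/\mu},\quad A=x_0+E .
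$$

For small $\nu>0$ we have $|A|<1/8$. Let $n$ be the first even index with $E\mu^n\ge1/64$. Then $E\mu^n<1/8$, so the formula holds up to index $n+1$. As $\nu\downarrow0$ we have $n\to\infty$, and
$$
x_{n+1}-x_n=y_{n+1}-y_n\le-\frac{\mu-1}{64}+o(1)<0 .
$$
This contradicts $h(x)>x$.

*Part 2.* Take $x_0=0$ and $y_n=x_{n+1}-x_n-z$. For small $\eta$, the assumed bound on the endpoints gives $|y_n|\le\gamma:=2c\sqrt\eta$. Expanding the probability constraint gives
$$
y_n+y_{n-1}=2z\eta\cos(\pi x_n/z)+O(\gamma^2+\eta^2).
$$
Summing in pairs, $|x_n-nz|\le\gamma+Cn\eta$. Hence $(-1)^n\cos(\pi x_n/z)\ge1/2$ for $n\le c'/\eta$, where $c'>0$ depends only on $\alpha$.

If $c$ is small, $(-1)^ny_n$ therefore increases by at least $z\eta/2$ at each of these steps. The total increase is bounded away from zero as $\eta\to0$. It is also at most $2\gamma$, which tends to zero. ∎

## Appendix E. Proof of Proposition 6

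In both cases there are $r_2<r_1$ such that $\phi(r_2)>1-\alpha$ and $\phi$ is Lipschitz on $(-\infty,r_1]$. Here $\phi$ is extended by zero to negative arguments.

Let $\delta(x)=d_2(\widetilde m(x),m(x))$. For $r\le r_2$, the triangle inequality gives
$$
P_{m(x)}\big(\mathcal B(\widetilde m(x),r)\,\triangle\,\mathcal B(m(x),r)\big)\le\phi(r+\delta(x))-\phi(r-\delta(x))\le C\delta(x). \tag{E1}
$$

Let $\widetilde G$ be the empirical distribution function of the scores, and put $\xi=\sup_{r\le r_2}|\widetilde G(r)-\phi(r)|+1/n_2$. By (E1) and the Dvoretzky–Kiefer–Wolfowitz inequality,
$$
\mathbb E[\xi\mid\mathcal D_{\rm train}]\le C\big(\mathbb E[\delta(X)\mid\mathcal D_{\rm train}]+n_2^{-1/2}\big).
$$

If $\xi<\phi(r_2)-(1-\alpha)$, then $\widetilde q\le r_2$ and $|\phi(\widetilde q)-(1-\alpha)|\le\xi$. In that case (E1) gives $\varepsilon(\widetilde C^\alpha,x)\le C\delta(x)+\xi$. Otherwise, $\varepsilon(\widetilde C^\alpha,x)\le1\le C\xi$. Taking expectations completes the proof. ∎

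## References

Bartlett, M. S. (1947). The use of transformations. *Biometrics* 3, 39–52.

Chernozhukov, V., Wüthrich, K. and Zhu, Y. (2021). Distributional conformal prediction. *Proc. Natl. Acad. Sci.* 118.

Curtiss, J. H. (1943). On transformations used in the analysis of variance. *Ann. Math. Statist.* 14, 107–122.

Dewolf, N., De Baets, B. and Waegeman, W. (2023). Conditional validity of heteroskedastic conformal regression. arXiv:2309.08313.

Dugundji, J. (1951). An extension of Tietze's theorem. *Pacific J. Math.* 1, 353–367.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22, 1–21.

Efron, B. (1982). Transformation theory: how normal is a family of distributions? *Ann. Statist.* 10, 323–339.

Higdon, D., Swall, J. and Kern, J. (1999). Non-stationary spatial modeling. In *Bayesian Statistics 6*. Oxford University Press.

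Holland, P. W. (1973). Covariance stabilizing transformations. *Ann. Statist.* 1, 84–92.

Kass, R. E. and Vos, P. W. (1997). *Geometrical Foundations of Asymptotic Inference*. Wiley.

Kirchheim, B. and Preiss, D. (2002). Uniformly distributed measures in Euclidean spaces. *Math. Scand.* 90, 152–160.

Korman, J., McCann, R. J. and Seis, C. (2015). Dual potentials for capacity constrained optimal transport. *Calc. Var. Partial Differential Equations* 54.

Landa, B., Coifman, R. R. and Kluger, Y. (2021). Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM J. Math. Data Sci.* 3.

Laplante, F. (2026). A post-processing conformal prediction approach for conditional coverage via pivotal scores. arXiv:2605.25852.

Lugosi, G. and Matabuena, M. (2025). Conformal and kNN predictive uncertainty quantification algorithms in metric spaces. arXiv:2507.15741.

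Meyer, L. and Xu, W. (2026). A kernel nonconformity score for multivariate conformal prediction. arXiv:2604.21595.

Qiu, R., Yao, F. and Yu, Z. (2026). Metric conformal prediction via the conditional expected local radius. arXiv:2610.31336.

Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* 35, 876–879.

Song, C. C. (1982). Covariance stabilizing transformations and a conjecture of Holland. *Ann. Statist.* 10, 313–315.

Zhou, H. and Müller, H.-G. (2025). Conformal inference for random objects. *Ann. Statist.* 53.
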